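# The Largest Hole in a Minimax Prior in the Stein Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The mean of a $p$-variate normal distribution with identity covariance matrix is estimated under quadratic loss. The paper asks how large a ball can receive no mass from a prior whose generalized Bayes estimator is minimax. Over all priors, spherically symmetric or not, the supremum of the squared radius lies between $2p-5$ and $2p$ for every $p\ge3$, and it equals $2p-1/9+o(1)$ as $p\to\infty$. Over priors for which Stein's unbiased estimator of risk never exceeds $p$, it lies between $p-2$ and $p$. The upper bound comes from an extremal property of the uniform prior on a sphere. The lower bound comes from Stein's harmonic prior with a central ball removed. This prior is minimax if and only if the squared radius is at most a constant $a_p\in(2p-5,2p-4)$. Any smaller ball is also avoided by a smooth prior with an admissible minimax estimator, and that prior can be taken proper for $p\ge5$.

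*Key words and phrases:* Admissibility, generalized Bayes estimator, harmonic prior, minimaxity, sign change, Stein problem, support of a prior, unbiased estimator of risk.

## 1 Introduction

Much of the theory of the Stein problem is a search for priors with minimax Bayes estimators. Strawderman (1971), Faith (1978), Fourdrinier, Strawderman and Wells (1998) and Maruyama and Matsuda (2023) found them among scale mixtures of normal distributions, and Stein (1981) among super-harmonic densities. Kubokawa (2006) gave sufficient conditions for a general smooth density $h(\|\theta\|^2)$. More recently, Fourdrinier, Strawderman and Wells (2025) approached spherical priors through integral transforms, and Bhagwat, Strawderman and George (2026) constructed proper priors with several shrinkage targets. These are sufficient conditions and constructions. The present paper determines a limit that no such result can pass, and constructs priors which come close to it.

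Let $X\sim\mathcal N_p(\theta,I_p)$ with $p\ge3$, and let $R(\theta,\widehat\theta)=E_\theta\|\widehat\theta-\theta\|^2$. A prior is a nonzero measure $\Pi$ on $\mathbb R^p$ whose marginal density $m(x)$ is finite. Its generalized Bayes estimator is $\widehat\theta^\Pi=X+\nabla\log m(X)$. We call $\Pi$ *minimax* if $R(\theta,\widehat\theta^\Pi)\le p$ for all $\theta$. With $\nabla^2$ denoting the Laplacian, the risk formula of Stein (1981) is

$$R(\theta,\widehat\theta^\Pi)=p+E_\theta[\widehat\Delta(X)],\qquad \widehat\Delta=2\frac{\nabla^2m}{m}-\frac{\|\nabla m\|^2}{m^2}. \tag{1.1}$$

The usual route to minimaxity is the pointwise inequality

$$\widehat\Delta(x)\le0\quad\text{for all }x. \tag{1.2}$$

Kubokawa's explicit conditions have two features in common. They work through (1.2), and they assume or imply that $h$ is nonincreasing, which is his condition (A.2). The strongest failure of (A.2) is for the prior to vanish around its centre. We say that $\Pi$ has a *hole of size $a$* if $\Pi\{\|\theta-\theta_0\|^2<a\}=0$ for some $\theta_0$. Let $A_p$ be the supremum of the sizes of holes over all minimax priors, and let $A_p^*$ be the supremum over priors satisfying (1.2). No symmetry or smoothness is assumed in either definition. We prove that, for every $p\ge3$,

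$$2p-5<A_p<2p,\qquad p-2\le A_p^*\le p, \tag{1.3}$$

and that, as $p\to\infty$,

$$A_p=2p-\frac19+o(1),\qquad A_p^*=p-o(1). \tag{1.4}$$

Thus monotonicity is far from necessary. Moreover, in high dimensions every argument based on (1.2) misses half of the possible range of sizes.

Section 2 collects the formulas that are needed. In Section 3, we show that among all priors vanishing on a ball, the uniform prior on its boundary has the smallest risk at the centre. This gives $A_p\le b_p$, where $b_p$ is the root of an explicit equation and $b_p=2p-1/9+o(1)$.

In Section 4, we study the truncated harmonic prior

$$\Pi_a(\mathrm d\theta)\propto\|\theta\|^{2-p}I(\|\theta\|^2\ge a)\,\mathrm d\theta. \tag{1.5}$$

For every $p\ge3$, the results are the following.

(1) $\Pi_a$ satisfies (1.2) if and only if $a\le p-2$.

(2) $\Pi_a$ is minimax if and only if $a\le a_p$, where $2p-5<a_p<2p-4$.

For $p-2<a\le a_p$, the estimator is minimax although it moves small observations away from the origin.

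In Section 5, we add mass on the boundary of the hole and reach both upper bounds, $b_p$ and $p$, up to errors exponentially small in $p$. Section 6 shows that the estimators are admissible. It also replaces the priors by smooth ones, which are proper when $p\ge5$.

Some of the tools have a history in other problems. The uniform prior on a sphere, and the use of sign changes to locate the maximum risk, are familiar for a bounded normal mean; see Casella and Strawderman (1981), Berry (1990) and Marchand and Perron (2001). In that setting, Barletta and Dytso (2026) bound the size of the support of the least favorable prior. Reading the divergence in Stein's identity as a posterior variance is also standard, as in Leung and Barron (2006). We know of no earlier determination of $A_p$ or $A_p^*$, or of the range of minimaxity of (1.5).

## 2 Bayes estimators and their risks

For a general prior, put $K(x)=\log\int\exp\{x^t\theta-\|\theta\|^2/2\}\Pi(\mathrm d\theta)$. This function is smooth and convex, and differentiation gives

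$$\widehat\theta^\Pi=\nabla K,\qquad \nabla^2K+\|\nabla K\|^2=E[\|\theta\|^2\mid x],\qquad \widehat\Delta=2(\nabla^2K-p)+\|\nabla K-x\|^2. \tag{2.1}$$

Stein's identity $E_\theta[(X-\theta)^tg(X)]=E_\theta[\operatorname{div}g(X)]$, and hence (1.1), will be used only when $g$ is smooth and both $g$ and $\operatorname{div}g$ grow at most polynomially.

Throughout, we write

$$n=p-2,\qquad \lambda=\|\theta\|^2,\qquad w=\|x\|^2,\qquad W=\|X\|^2.$$

The operator $\mathcal D$ is defined by $\mathcal Df(w)=2wf'(w)$. Expectation at $\theta=0$ is denoted by $E_0$, so that $E_0[W]=p$ and $E_0[1/W]=1/n$.

The average of $\exp\{x^t\theta\}$ over the sphere $\|\theta\|^2=\lambda$ is $F(\lambda w)$, where

$$F(s)=\sum_{j=0}^\infty\frac{\Gamma(p/2)\,s^j}{j!\,\Gamma(p/2+j)\,4^j}.$$

Put $y=\mathcal D\log F$ and $v=\mathcal Dy$.

**Lemma 2.1** *The function $y(s)$ increases strictly from $0$ to $\infty$, the ratio $y(s)/s$ decreases strictly from $1/p$, and $y(s)^2/s$ is nondecreasing. For $s>0$,*

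$$s=y^2+ny+v,\qquad 0<v\le2y,\qquad |\mathcal Dv|\le2v. \tag{2.2}$$

*In particular, $y(y+n)\le s\le y(y+p)$.*

**Proof.** The series satisfies $\mathcal D^2F+n\mathcal DF=sF$, which is the equality in (2.2). If $j_k$ are the positive zeros of the Bessel function $J_{p/2-1}$, then $F(s)=\prod_k(1+s/j_k^2)$ (Watson (1944), Section 15.41). With $t_k=s/(s+j_k^2)$, this gives

$$y=2\sum_k t_k,\qquad v=4\sum_k t_k(1-t_k),\qquad \mathcal Dv=8\sum_k t_k(1-t_k)(1-2t_k).$$

The inequalities and the monotonicity of $y$ and $y/s$ follow. The limit of $y/s$ at zero is $2F'(0)=1/p$. Finally, $y(z^2)/z$ is the derivative of the cumulant generating function $\log F(z^2)$, so it is nondecreasing in $z$. ■

Since $y$ is increasing, the kernel $F(\lambda w)$ has monotone likelihood ratio. So has $F'(\lambda w)$, because $2pF'$ is the function $F$ of dimension $p+2$.

A spherically symmetric prior is determined by the measure $\pi(\mathrm d\lambda)$ that it induces on $\lambda$. Up to a constant factor, its marginal density is

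$$m(w)=\int S_\lambda(w)\,\pi(\mathrm d\lambda),\qquad S_\lambda(w)=e^{-(\lambda+w)/2}F(\lambda w).$$

The kernel satisfies

$$\mathcal DS_\lambda=\{y(\lambda w)-w\}S_\lambda,\qquad 2\lambda\frac{\partial S_\lambda}{\partial\lambda}=\{y(\lambda w)-\lambda\}S_\lambda. \tag{2.3}$$

The estimator has the form $\gamma(W)X$. With $u=\gamma-1$ and $q=\nabla^2m/m$, we have

$$wu=\frac{\mathcal Dm}{m},\qquad w\gamma=E[y(\lambda w)\mid w],\qquad \nabla^2m=\frac{\mathcal D(\mathcal D+n)m}{w},\qquad \widehat\Delta=2q-wu^2. \tag{2.4}$$

The next lemma will take the place of (1.2).

**Lemma 2.2** *Suppose that (1.1) holds for a spherically symmetric prior, that $\widehat\Delta(w)\le0$ for $w>w_*$, and that*

$$J(w_*)\equiv E_0\big[\max(\widehat\Delta,0)\,I(W\le w_*)+\widehat\Delta\, I(W>w_*)\big]\le0.$$

*Then the prior is minimax.*

**Proof.** The density of $W$ at $\theta$, divided by its density at $0$, is the nondecreasing function $e^{-\lambda/2}F(\lambda w)$. The integrand of $J(w_*)$ is at least $\widehat\Delta$. It is nonnegative up to $w_*$ and nonpositive afterwards. Hence $E_\theta[\widehat\Delta]\le e^{-\lambda/2}F(\lambda w_*)J(w_*)\le0$. ■

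**Lemma 2.3** *If $f\ge0$ is nondecreasing and $f(w)/w$ is nonincreasing, then $E_0[f(W)^2/W]\le(E_0[f(W)])^2/n$.*

**Proof.** Two functions that are monotone in opposite directions have nonpositive covariance. Using this twice gives $E_0[f\cdot f/W]\le E_0[f]E_0[f/W]\le(E_0[f])^2E_0[1/W]$. ■

## 3 General bounds on the size of a hole

By (2.4), the uniform prior on the sphere $\|\theta\|^2=a$ has the following risk at the origin:

$$r_p(a)=E_0[y(aW)^2/W].$$

This function is continuous, $r_p(a)\le a$, and $r_p(a)/a$ is positive and nondecreasing by Lemma 2.1. Hence there is a unique $b_p$ with

$$r_p(b_p)=p. \tag{3.1}$$

**Theorem 3.1** *Let $\Pi$ be any prior with $\Pi\{\|\theta-\theta_0\|^2<a\}=0$, where $a>0$. Then*

$$R(\theta_0,\widehat\theta^\Pi)\ge r_p(a),$$

*with equality only if $\Pi$ is uniform on the sphere $\|\theta-\theta_0\|^2=a$. If $\Pi$ is minimax, then $a<b_p$.*

**Proof.** We may assume that $\theta_0=0$ and that the risk there is finite. Let $K_0(x)=\log F(aw)$, which corresponds to the uniform prior on the sphere. By (2.1),

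$$\nabla^2K+\|\nabla K\|^2\ge a=\nabla^2K_0+\|\nabla K_0\|^2.$$

Therefore $U=K-K_0$ satisfies

$$\nabla^2U+2(\nabla K_0)^t\nabla U+\|\nabla U\|^2\ge0. \tag{3.2}$$

Let $\varphi(w)=(2\pi)^{-p/2}e^{-w/2}$, and define

$$\Lambda(w)=F(aw)^2\int_w^\infty\varphi(t)\,\mathrm d\{-F(at)^{-2}\}.$$

This is an average of $\varphi$ over $(w,\infty)$, so $0<\Lambda<\varphi$. As a function of $x$, it satisfies

$$2\Lambda\nabla K_0-\nabla\Lambda=2\varphi\nabla K_0. \tag{3.3}$$

Take a smooth, compactly supported function $\xi\ge0$ which equals one near the origin. Multiply (3.2) by $\Lambda\,\xi(x/N)$ and integrate the first term by parts. Since $\|\nabla K_0\|^2\le a$ and the risk is finite, $\int\varphi\|\nabla U\|^2\mathrm dx$ is finite. We may thus let $N\to\infty$, and (3.3) gives

$$\int\big\{2\varphi(\nabla K_0)^t\nabla U+\Lambda\|\nabla U\|^2\big\}\mathrm dx\ge0.$$

It follows that

$$R(0,\widehat\theta^\Pi)-r_p(a)=\int\varphi\big\{2(\nabla K_0)^t\nabla U+\|\nabla U\|^2\big\}\mathrm dx\ \ge\int(\varphi-\Lambda)\|\nabla U\|^2\mathrm dx.$$

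The last integral is positive unless $U$ is constant. In that case $\Pi$ is uniform on the sphere, by uniqueness of the Laplace transform. The estimator is then bounded, so its risk is unbounded. A minimax prior therefore has $r_p(a)<p$, which means $a<b_p$. ■

**Proposition 3.1** *For every $p\ge3$, we have $2p-2<b_p<2p$. As $p\to\infty$, $b_p=2p-1/9+o(1)$.*

**Proof.** Take $a=b_p$ and write $y=y(b_pW)$. Stein's identity and (2.1) give

$$E_0[y]=E_0[X^t\nabla K_0]=E_0[\nabla^2K_0]=b_p-p.$$

By Lemma 2.3, $p\le(E_0[y])^2/n$. Thus $b_p\ge p+\sqrt{np}>2p-2$. Expanding the square gives

$$E_0[(y-W)^2/W]=2(2p-b_p), \tag{3.4}$$

so $b_p<2p$.

By (2.2),

$$(y-W)(y+W+p)=-W(W-p+e),\qquad e=2p-b_p-\frac{2y-v}{W}.$$

Here $|e|\le4$, because $y\le b_pW/p<2W$. Hence

$$\frac{(y-W)^2}{W}=\frac{pW}{(y+W+p)^2}\cdot\frac{(W-p+e)^2}{p}.$$

We have $W/p\to1$ in probability and $|y-W|\le|W-p|+4$. The first factor, which is at most $1/4$, therefore tends to $1/9$ in probability. The second factor has a bounded second moment, and its mean tends to $2$. Thus the left side of (3.4) tends to $2/9$. ■

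Under the pointwise inequality (1.2), the bound is about half as large.

**Proposition 3.2** *If a prior satisfies (1.2) and has a hole of size $a$, then $a<p$.*

**Proof.** Centre the hole at the origin. Since $\nabla^2K\ge0$, (1.2) and (2.1) give $\|\nabla K-x\|^2\le2p$. Hence $K$ tends to infinity with $\|x\|$, and it has a minimum at some point $x_0$. Also $\nabla K$ is unbounded, so the prior is not concentrated on the sphere $\|\theta\|^2=a$. As $\nabla K(x_0)=0$, (2.1) yields

$$a<E[\|\theta\|^2\mid x_0]=\nabla^2K(x_0)\le p-\|x_0\|^2/2.\qquad■$$

**Remark 3.1** Theorem 3.1 of Kubokawa (2006) is stated without (A.2), so it may seem to cover estimators with $\gamma>1$. However, its proof divides $\widehat\Delta$ by $1-\gamma$ and needs this quantity to be positive. For $h(\lambda)=\lambda$, the left side of his condition (3.1) is $w/(w+p)$, so the condition holds. Yet $m=w+p$ and $\widehat\Delta=4p/(w+p)-4w/(w+p)^2>0$. The results of that paper which assume (A.2) are not affected by this point.

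## 4 Exact condition for minimaxity of the truncated harmonic prior

The prior (1.5) corresponds to $\pi(\mathrm d\lambda)=\frac12I(\lambda\ge a)\mathrm d\lambda$. For $a>0$, put

$$m_a=\frac12\int_a^\infty S_\lambda\,\mathrm d\lambda,\qquad \eta=\frac{S_a}{m_a},\qquad \zeta=1-\eta.$$

In this section and the next, $y$ and $v$ without an argument are evaluated at $aw$.

**Theorem 4.1** *Let $p\ge3$.*

(i) *The prior $\Pi_a$ satisfies (1.2) if and only if $a\le p-2$.*

(ii) *The equation $aE_0[\eta(W)]=p-2$ has a unique root $a_p$, and $\Pi_a$ is minimax if and only if $a\le a_p$.*

(iii) *The root satisfies*

$$2p-5<(p-2)\Big(1+\sqrt{1-2/p}\Big)\le a_p<2p-4.$$

The proof uses two lemmas. The first expresses the estimator and its risk at the origin through $\eta$.

**Lemma 4.1** *For the prior $\Pi_a$,*

$$(\mathcal D+n)m_a=(n+y)S_a,\qquad \nabla^2m_a=(a-n-y)S_a, \tag{4.1}$$

$$\zeta=E[y(\lambda w)/\lambda\mid w]. \tag{4.2}$$

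*For $w>0$, we have $0<\zeta<1$. The function $\zeta$ is increasing, and $\zeta/w$ is strictly decreasing. Moreover,*

$$R(0,\widehat\theta^{\Pi_a})=2+aE_0[\eta],\qquad E_0[\eta]=E_0[\gamma\zeta]. \tag{4.3}$$

**Proof.** From (2.2) and (2.3),

$$2\frac{\partial}{\partial\lambda}\big[\{n+y(\lambda w)\}S_\lambda\big]=\{w-n-y(\lambda w)\}S_\lambda=-(\mathcal D+n)S_\lambda.$$

Integrating over $(a,\infty)$ gives the first equality in (4.1). Applying $\mathcal D/w$ to it gives the second, since $v+(n+y)(y-w)=w(a-n-y)$. Integrating $2\,\partial S_\lambda/\partial\lambda=\{y(\lambda w)/\lambda-1\}S_\lambda$ gives (4.2).

The monotone likelihood ratio property shows that

$$\frac1\eta=\frac12\int_a^\infty e^{-(\lambda-a)/2}\frac{F(\lambda w)}{F(aw)}\,\mathrm d\lambda \tag{4.4}$$

is increasing in $w$, and hence so is $\zeta$. By (4.2), $\zeta/w$ is the posterior mean of $y(\lambda w)/(\lambda w)$. This function decreases strictly in both variables, and the posterior distribution of $\lambda$ increases stochastically with $w$. Thus $\zeta/w$ is strictly decreasing.

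Dividing (4.1) by $m_a$, we obtain

$$wu=\eta(n+y)-n,\qquad q=\eta(a-n-y). \tag{4.5}$$

Since $y\le\sqrt{aw}$, the function $\sqrt w\,u$ is bounded and $q=O(1+\sqrt w)$. In particular, (1.1) holds. The difference $R(0,\widehat\theta^{\Pi_a})-p$ equals $E_0[2Wu+Wu^2]$ by the definition of the risk, and it equals $E_0[2q-Wu^2]$ by (1.1). The average of the two expressions is $E_0[q+Wu]=aE_0[\eta]-n$. This proves the first equality in (4.3).

Next, $\mathcal D\eta=\eta(y-w-wu)$, while (4.5) gives $\eta y=wu+n\zeta$. Therefore

$$\operatorname{div}\Big(\frac{\zeta}{w}\,x\Big)=\frac{(\mathcal D+n)\zeta}{w}=\eta-u\zeta.$$

The vector field is smooth at the origin by (4.2). Stein's identity yields $E_0[\zeta]=E_0[\eta-u\zeta]$, which is the second equality in (4.3). ■

**Lemma 4.2** *If $a>n$, then there is a $w_*>0$ such that $\widehat\Delta>0$ on $[0,w_*)$ and $\widehat\Delta<0$ on $(w_*,\infty)$. The function $u$ also changes sign exactly once, from positive to negative.*

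**Proof.** Define $w_1$ by $y(aw_1)=a-n$. By (4.1), $\nabla^2m_a$ is positive before $w_1$ and negative after it. In particular, $\widehat\Delta(0)=2(a-n)>0$, and $\widehat\Delta<0$ on $(w_1,\infty)$. Put

$$V=w^{n/2}\mathcal Dm_a,\qquad Q=w^{p-1}\nabla^2m_a,\qquad H=w^{p-1}m_a^2\widehat\Delta=2m_aQ-V^2.$$

Then $\mathcal DV=w^{p/2}\nabla^2m_a$. Hence $V\mathcal DV=Q\,\mathcal Dm_a$, and

$$\mathcal DH=2m_a\,\mathcal DQ. \tag{4.6}$$

We claim that $Q$ first increases and then decreases on $(0,w_1)$. With $\kappa=v/(a-n-y)>0$, let

$$T=\mathcal D\log Q=2(p-1)+y-w-\kappa.$$

Using (2.2), we get

$$\begin{aligned}\mathcal DT&=v-2w-\kappa\,\frac{\mathcal Dv}{v}-\kappa^2\\ &\le2(y-w)+2\kappa-\kappa^2\\ &=2T-4n-(\kappa-2)^2.\end{aligned}$$

So $T$ has a negative derivative at each of its zeros. Since $T(0)>0$ and $T\to-\infty$ at $w_1$, it has exactly one zero. This proves the claim.

By (4.6), $H$ also increases and then decreases strictly on $(0,w_1)$. As $H(0)=0$ and $H(w_1)=-V(w_1)^2<0$, the assertion about $\widehat\Delta$ follows.

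The function $u$ has the sign of $V$, which increases from zero on $(0,w_1)$ and decreases afterwards. It must become negative, because $m_a(w)\to0$ as $w\to\infty$. ■

**Proof of Theorem 4.1.** If $a\le n$, then $\nabla^2m_a\le0$ by (4.1), and (1.2) holds. If $a>n$, then $\widehat\Delta(0)>0$. This proves (i).

For $a>n$, Lemma 4.2 shows that $J(w_*)=R(0,\widehat\theta^{\Pi_a})-p$. By Lemma 2.2, the prior is then minimax if and only if its risk at the origin is at most $p$. That risk is $E_0[W\gamma^2]$. It increases strictly with $a$, because $w\gamma$ is the conditional mean of an increasing function of $\lambda$ given $\lambda\ge a$. By (4.3), it is continuous in $a$ and is less than $p$ at $a=n$. By Theorem 3.1, it exceeds $p$ at $a=b_p$. This proves (ii), with $a_p>n$.

For (iii), take $a=a_p$. Then

$$E_0[W\gamma^2]=p,\qquad a_p=\frac{n}{E_0[\eta]}=n\Big(1+\frac{E_0[\zeta]}{E_0[\eta]}\Big). \tag{4.7}$$

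By (4.3), the Cauchy–Schwarz inequality and Lemma 2.3,

$$E_0[\eta]=E_0[\gamma\zeta]\le\big\{p\,E_0[\zeta^2/W]\big\}^{1/2}\le\sqrt{p/n}\;E_0[\zeta].$$

Hence $a_p\ge n(1+\sqrt{n/p})$. This exceeds $2n-1=2p-5$, since $\sqrt{np}<n+1$ and $n^2/(n+1)>n-1$.

For the upper bound, put $\tau=\zeta/\{w(1+\gamma)\}$. From (2.4), (4.2) and $y(s)F(s)=2sF'(s)$,

$$\frac1\tau=\frac w\zeta+\frac{\int_a^\infty\lambda e^{-\lambda/2}F'(\lambda w)\,\mathrm d\lambda}{\int_a^\infty e^{-\lambda/2}F'(\lambda w)\,\mathrm d\lambda}.$$

The first term increases strictly by Lemma 4.1. The second is nondecreasing, because $F'(\lambda w)$ has monotone likelihood ratio. Thus $\tau$ is strictly decreasing. Let $w_0$ be the point at which $u$ changes sign. By (4.3) and (4.7),

$$E_0[\eta]-E_0[\zeta]=E_0[u\zeta]=E_0[W(\gamma^2-1)\tau]>\tau(w_0)E_0[W(\gamma^2-1)]=0.$$

Now (4.7) gives $a_p<2n$. ■

Theorems 3.1 and 4.1, together with Propositions 3.1 and 3.2, establish (1.3).

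**Example 4.1 (Minimax estimators which expand)** At $w=0$, the posterior mean of $\lambda$ under $\Pi_a$ is $a+2$, so $\gamma(0)=(a+2)/p$. For $a=a_p$, the minimax estimator therefore multiplies small observations by more than $2-3/p$.

For $p=3$, the estimator is elementary. Here $F(s)=\sinh(\sqrt s)/\sqrt s$. Write $r=\|X\|$, and let $\Phi$ be the standard normal distribution function. Then $m_a\propto\{\Phi(\sqrt a+r)-\Phi(\sqrt a-r)\}/r$, and

$$\widehat\theta^{\Pi_a}=\left(1-\frac1{r^2}+\frac{\Phi'(\sqrt a+r)+\Phi'(\sqrt a-r)}{r\{\Phi(\sqrt a+r)-\Phi(\sqrt a-r)\}}\right)X.$$

For $1<a\le1+1/\sqrt3$, this estimator is minimax and violates (1.2). ■

## 5 Attainment of the bounds in high dimensions

Theorem 3.1 suggests placing a large mass on the boundary of the hole. Let $\Pi_{a,M}$ be the spherically symmetric prior with

$$\pi(\mathrm d\lambda)=\tfrac12I(\lambda\ge a)\,\mathrm d\lambda+M\delta_a(\mathrm d\lambda),$$

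where $\delta_a$ is the unit mass at $a$. Its marginal density is $m=m_a+MS_a$.

**Theorem 5.1** *There is a constant $c>0$ such that the following statements hold for all sufficiently large $p$, with $M=e^{p/2000}$.*

(i) *For $a=p-2/M$, the prior $\Pi_{a,M}$ has $\widehat\Delta<0$ everywhere.*

(ii) *For $a=b_p-e^{-cp}$, the prior $\Pi_{a,M}$ is minimax.*

*Consequently, $p-2/M\le A_p^*\le p$ and $b_p-e^{-cp}\le A_p\le b_p$ for these $p$, and (1.4) holds.*

We use the subscript $a$ for quantities belonging to $\Pi_a$, and the subscript $S$ for those belonging to the uniform prior on the sphere. The functions $\eta$ and $\zeta$ keep their meaning from Section 4. The posterior probability of the sphere is $\omega=M\eta/(1+M\eta)$, and

$$q=\omega q_S+(1-\omega)q_a,\qquad u=\omega u_S+(1-\omega)u_a.$$

By (2.3), (2.4) and Lemma 2.1,

$$wu_S=y-w,\qquad q_S=a-p+w-2y\le\frac{(y-a)(y-a+p)}{a}. \tag{5.1}$$

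Also $u_S\le u_a$ by (2.4), so (4.5) gives

$$wu\le\eta(n+y)-n. \tag{5.2}$$

**Lemma 5.1** *Let $M=e^{p/2000}$. For all sufficiently large $p$ and all $a\in[p-1,2p]$, we have $\widehat\Delta<0$ wherever $y>a-n$.*

**Proof.** Throughout this region, $q_a<0$ by (4.5). If $y\le a$, then $q_S\le0$ by (5.1), so $\widehat\Delta\le2q<0$.

For the remaining values of $y$, we bound $\eta$. Since $y(\cdot)$ is increasing, $F(taw)/F(aw)\ge t^{y/2}$ for $t\ge1$. By (4.4),

$$\frac1\eta\ge\frac a2\int_1^\infty\exp\Big\{\frac{y\log t-a(t-1)}2\Big\}\mathrm dt. \tag{5.3}$$

Suppose that $a\le y\le1.1a$. The exponent in (5.3) is at least $-a(t-1)^2/4$, so $\eta\le2/\sqrt a$. Hence $wu\le-p+O(\sqrt p)$ by (5.2). Further, $w\le y(y+p)/a\le3.52p$, and $q\le0.12p$ by (5.1). Uniformly in this range,

$$\widehat\Delta=2q-\frac{(wu)^2}{w}\le\Big(0.24-\frac1{3.52}+o(1)\Big)p<0.$$

Suppose that $y\ge1.1a$, so that $y\ge p$ for large $p$. On $1.05\le t\le1.1$, we have $\log t-(t-1)/1.1>0.003$. Restricting (5.3) to this interval gives $\eta\le e^{-y/1000}$ once $a\ge40$. Therefore $\omega\le M\eta\le e^{-y/2000}$. For large $p$, we also have $q_S\le y^2$ and $w\le y^2$, and (5.2) gives $wu\le-1$. Thus

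$$\widehat\Delta\le2y^2e^{-y/2000}-y^{-2},$$

which is negative for all $y\ge p$ when $p$ is large. ■

**Proof of Theorem 5.1.** (i) By Lemma 5.1, it is enough to consider $0\le y\le a$. With $d=a-y$, (4.1) and (5.1) give

$$\nabla^2m/S_a\le Md(d-p)/a+d-n.$$

The right side is convex in $d$. It equals $-n$ at $d=0$ and $a-p$ at $d=a$, so it is negative on $[0,a]$.

(ii) For the moment, let $a$ be any number in $[b_p-1,b_p]$. Then $2p-3<a<2p$. Below, $C$ denotes an absolute constant and $p$ is large. Define $w_2$ by $y(aw_2)=5p/4$. Lemma 2.1 gives $1.3p\le w_2\le1.5p$, and Lemma 5.1 gives $\widehat\Delta<0$ on $[w_2,\infty)$.

On $[0,w_2]$, we compare $\widehat\Delta$ with

$$\widehat\Delta_S=2(a-p)+(w-2y)-y^2/w.$$

For $\lambda\ge a$, we have $y(\lambda w)/\lambda\le y/a\le2/3$. Hence $\eta\ge1/3$ by (4.2), and $1-\omega\le3/M$. By (2.3), the posterior density of $\lambda$ under $\Pi_a$ has logarithmic derivative at most $-1/6$, so its mean is at most $a+6$. Since $y(s)\le s/p$, it follows that

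$$0<\gamma_S\le\gamma_a\le(a+6)/p\le3.$$

Also $|q_a|+|q_S|\le Cp$. Consequently,

$$\widehat\Delta\le G\equiv\widehat\Delta_S+Cp/M\qquad\text{on }[0,w_2]. \tag{5.4}$$

The function $G$ is strictly decreasing on this interval. Indeed, $y^2/w$ is nondecreasing, and applying $\mathcal D$ to the equality in (2.2) gives

$$2aw=(n+2y)v+\mathcal Dv\le(p+2y)v\le3.5\,pv.$$

Thus $v>w$ for $0<w\le w_2$, and $\mathcal D(w-2y)=2(w-v)<0$.

Since $r_p(a)/a$ is nondecreasing and $b_p<2p$,

$$E_0[\widehat\Delta_S]=r_p(a)-p\le p(a/b_p-1)\le-(b_p-a)/2.$$

Moreover, $|\widehat\Delta_S|\le C(p+w)$ for all $w$, and the probability of $W>1.3p$ at $\theta=0$ is exponentially small. Hence there is an absolute constant $c>0$ such that

$$E_0[G\,I(W\le w_2)]\le-(b_p-a)/2+Ce^{-2cp}.$$

Choose $a=b_p-e^{-cp}$, so that this expectation is negative. As $G(0)>0$, the function $G$ has a unique zero $w_*$ in $(0,w_2)$. From (5.4), we conclude that

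$$\widehat\Delta<0\ \text{ on }(w_*,\infty),\qquad J(w_*)<0. \tag{5.5}$$

Lemma 2.2 proves (ii). The final assertions follow from Theorem 3.1 and Propositions 3.1 and 3.2. ■

## 6 Admissibility and smooth proper priors

It remains to show that large holes do not depend on inadmissibility or on a discontinuity of the prior. We use the following sufficient condition.

**Theorem 6.1 (Brown (1971))** *For a spherically symmetric prior, suppose that $m(w)$ and $\|\widehat\theta^\Pi-x\|$ are bounded and that $\int_1^\infty\{r^{p-1}m(r^2)\}^{-1}\mathrm dr=\infty$. Then $\widehat\theta^\Pi$ is admissible.*

**Corollary 6.1** *The estimator of $\Pi_{a,M}$ is admissible for all $a>0$ and $M\ge0$.*

**Proof.** By (4.1), $\mathcal D(w^{n/2}m_a)=w^{n/2}(n+y)S_a$, and $S_a$ decreases exponentially as $w\to\infty$. Hence $w^{n/2}m_a$ has a finite positive limit. It follows that $m=O(w^{-n/2})$ and that $\omega$ is exponentially small for large $w$. By (4.5) and (5.1), $\sqrt w\,u$ is bounded. Theorem 6.1 applies. ■

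Call a prior *smooth* if it is $h(\|\theta\|^2)\mathrm d\theta$, where $h$ is infinitely differentiable and $h$ and each of its derivatives are bounded. Such a prior satisfies the regularity condition (A.1) of Kubokawa (2006).

**Theorem 6.2** (i) *For every $p\ge3$ and $0<a<a_p$, there is a smooth prior vanishing on $\|\theta\|^2\le a$ whose estimator is admissible and minimax. It can be taken proper if $p\ge5$.*

(ii) *Both parts of Theorem 5.1 remain true with $\Pi_{a,M}$ replaced by a smooth proper prior vanishing on $\|\theta\|^2\le a$.*

**Proof.** In (i), we may increase $a$ so that $n<a<a_p$. Then $\Pi_{a,0}$ satisfies (5.5), by Lemma 4.2 and the proof of Theorem 4.1. In every case, therefore, we start from a prior $\Pi_{a,M}$ which either satisfies (5.5) or has $\widehat\Delta<0$ everywhere. We keep $p$, $a$ and $M$ fixed.

Let $\beta=5/4$ if $p\ge5$, and $\beta=0$ otherwise. Then $2\beta<n$. Let $\xi$ be a smooth nondecreasing function which equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For $L\ge1$, put

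$$h_L(\lambda)=\lambda^{-n/2}(1+\lambda/L)^{-\beta}\big\{\xi(L(\lambda-a))+2ML\,\xi'(L(\lambda-a))\big\}.$$

This is a smooth prior, and it is proper when $\beta>1$. As $L\to\infty$, the measures $\frac12\lambda^{n/2}h_L(\lambda)\mathrm d\lambda$ converge vaguely to the measure defining $\Pi_{a,M}$. Their mass on $[0,a+1]$ is bounded, and their density beyond $a+1$ is at most $1/2$. Hence the marginal densities $m_L$ and their derivatives converge locally uniformly, and $\widehat\Delta_L\to\widehat\Delta$ uniformly on bounded intervals.

We next control large $w$, with constants that do not depend on $L$. Put $f(x)=w^{-n/2}(1+w/L)^{-\beta}$. For $\|x\|\ge1$, we have $f(x)\ge C^{-1}\|x\|^{-n-2\beta}$. For multi-indices with $|\alpha|\le3$,

$$|\partial^\alpha f(\theta)|\le Cf(x)\|x\|^{-|\alpha|}\qquad\text{when }\|\theta-x\|\le\|x\|/2.$$

For large $\|x\|$, the prior density equals $f$ on this ball. Split the prior by a smooth cutoff at scale $\|x\|$, supported in the ball and equal to one on the concentric ball of half the radius. The outer part contributes $O(e^{-w/40})$ to $m_L$ and its first two derivatives. For the inner part, move the derivatives onto the prior and use the mean value theorem. This gives

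$$\partial^\alpha m_L(x)=\partial^\alpha f(x)+O\big(f(x)\|x\|^{-|\alpha|-1}\big),\qquad|\alpha|\le2. \tag{6.1}$$

With $\psi=-\mathcal D\log f=n+2\beta w/(L+w)$, it follows that

$$\widehat\Delta_L=\frac{\psi^2-2n\psi}{w}-4\psi'+O(w^{-3/2})\le-\frac{n^2-4\beta^2}{w}+O(w^{-3/2}).$$

So there is a $w_3$ such that $\widehat\Delta_L<0$ on $[w_3,\infty)$ for every $L\ge1$.

If $\widehat\Delta<0$ everywhere, uniform convergence on $[0,w_3]$ now gives $\widehat\Delta_L<0$ everywhere for large $L$. If instead (5.5) holds, choose $w^*$ slightly larger than $w_*$, and increase $w_3$, so that

$$E_0\big[\max(\widehat\Delta,0)\,I(W\le w^*)+\widehat\Delta\,I(w^*<W\le w_3)\big]<0.$$

For large $L$, the same inequality holds for $\widehat\Delta_L$, and $\widehat\Delta_L<0$ on $[w^*,\infty)$. By (6.1), both $\nabla\log m_L$ and $\widehat\Delta_L$ are bounded, so (1.1) holds and Lemma 2.2 gives minimaxity. Finally, $m_L=O(w^{-n/2})$, so admissibility follows from Theorem 6.1. ■
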